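# A Tight Speedup Bound for Offline Real-time Offloading of Multi-stage Jobs in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Mobile Edge Computing (MEC), an offloaded job may have to cross an uplink, several backhaul links and several servers before its deadline. Constant-factor guarantees for joint offloading and resource allocation are known for jobs that are released together and contend for two resources each. With general release times and deadlines, the known guarantees deteriorate as routes get longer. This paper studies the offline problem with arbitrary release times, hard deadlines and route choices. Stages are preemptible, progress in proportion to their allocated shares, and use distinct resources along each route. For stage sizes in $[1,P]$, we give a randomized algorithm, $\mathtt{KCAssign}$, whose expected utility on resources that are $O(\log\log P/\log\log\log P)$ times faster is at least the optimum of the original system. Its expected running time is polynomial in the input size and the time horizon. The speedup is independent of the network and of the numbers of jobs and stages, so it is constant for unit-size packets. We also prove that, for every sufficiently large $P$, improving this speedup by more than a constant factor is NP-hard.

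## 1 Introduction

Mobile Edge Computing (MEC) lets vehicles and other devices hand time-critical jobs to nearby servers. The system must decide which jobs to serve, where to send them, and how much bandwidth and computation each receives. This is the Deadline-constrained job Offloading and resource Allocation Problem (DOAP).

Gao and Easwaran [1] gave a $\frac16$-approximation for DOAP and later improved it to $\frac14$ [2]. Their formulation is a separable assignment problem [3], and a variant with forwarding has a $\frac1{10}$-approximation [4]. In these formulations all jobs are present together, and each holds fixed shares of two contended resources. In a multi-hop system, jobs have their own release times, pass through many contended resources, and need each resource only while they are at it. We study this setting through the speedup factor [5]: how much faster must the resources be for an efficient algorithm to match the optimum?

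Constant factors are known when timing requirements are uniform. For unit-size packets with a common release time and deadline, they follow from the theorem of Leighton, Maggs and Rao [6, 7], even with route choice [8]. Andrews *et al.* [9] extended that theorem to rate-limited sessions. For preemptive jobs with a common window and stage sizes up to $P$, Feige and Scheideler [10] lose a factor $O(\log\log P)$. For arbitrary deadlines, however, the known guarantees depend on the network. Andrews and Zhang [11] lose a logarithmic factor, and the near-optimal algorithms of Tsanikidis and Ghaderi [12] for stochastic traffic need link capacities logarithmic in the route length $k$. Rounding a time-indexed program with the local lemma [13] gives speedup $O(\log k/\log\log k)$ for packets. We know of no bound independent of $k$, even for packets.

Our starting point is the *assignment instance* of [1], which bundles all decisions about one job. We add a timetable to it and draw one instance per job from a linear program (LP). Long timetables inevitably collide. The usual remedy is to delay every job at random, but this moves work into times that the LP reserved for more urgent jobs, and such intrusions add up over time scales. We instead move only short parts of timetables around rare collisions, which we call *knots*.

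In this paper, we show that the speedup needed for multi-stage DOAP is $\Theta(\log\log P/\log\log\log P)$, where $P$ bounds the ratio between stage sizes. Section 3 presents $\mathtt{KCAssign}$, which attains this speedup with no loss of expected utility (Theorem 1). Section 4 proves the matching NP-hardness result, using route choice (Theorem 2). The results are offline and assume that progress is proportional to the allocated share. They do not improve the unit-speed ratios for the static models of [1, 2, 4].

The proofs build on several known ideas: hierarchical delays [6, 7], the recent solution of the Komlós problem [14], deletion of disjoint witnesses [15], thresholds on conditional probabilities [16], multi-scale treatment of rare defects [17], and congestion gadgets in the style of [18].

## 2 System Model and Problem Formulation

This section describes the system and then relaxes the problem to an LP over assignment instances.

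### 2.1 System Architecture

The system has a set $\mathcal M$ of resources (channels, links and servers) and a set $\mathcal N$ of jobs, all known in advance. Job $j$ has a *window* $W_j\subseteq[0,T]$ of length $\Delta_j$, which runs from its integer release time to its integer deadline. It also has an explicit list of *routes*, each with a nonnegative utility. A route is a sequence of *stages* on pairwise distinct resources, and each stage has a size $p\in[1,P]$.

In a *speed-$s$ schedule*, every resource divides a total rate of $s$ among its stages, and may change this allocation at any time. A stage of size $p$ completes after receiving $p$ units of work, and can start only after its predecessor completes. A job earns the utility of its chosen route if that route is executed within $W_j$. Let $\mathrm{OPT}$ be the largest total utility of a speed-1 schedule.

Let $n$ be the input length plus $T$. Running times count arithmetic operations on reals, and logarithms are binary. Since $P$ is only an upper bound, we take it to be a power of two with $P\ge2^{16}$ and $P=O(T)$. Write
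$$\varphi(P)=\frac{\log\log P}{\log\log\log P}.$$

### 2.2 Problem Formulation

Until the end of Section 3, all times and sizes are multiplied by 8. The *length* of a stage of size $p$ is the largest power of two $q\le p/8$. Thus $1\le q\le P$ and $p<16q$. A *$z$-cell* is an interval $[iz,(i+1)z)$, where $i$ is an integer and $z$ is a power of two.

**Definition 1 (Assignment Instance).** An assignment instance $\ell$ of job $j$ consists of a route and a *slot* for each stage. The slot of a stage of length $q$ is a $q$-cell inside $W_j$, at distance at least $q$ from both ends of $W_j$. The slots are disjoint and in route order. The utility $u(\ell)$ is that of the route. Each job also has an empty instance of utility 0.

Let $\mathcal L_j$ be the set of instances of job $j$. An *operation* $e$ is a stage of a particular instance $\ell$. It has a resource, a slot, a length $q_e$, and a *mass* $x_e=x_\ell$, where $x_\ell\ge0$ is the variable of $\ell$ in the following LP:
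$$\max\sum_\ell u(\ell)x_\ell\quad\text{subject to}\quad\sum_{\ell\in\mathcal L_j}x_\ell=1,\qquad \mathrm{load}(r,I):=\sum_{\substack{e\text{ on }r\\ \text{slot}(e)\subseteq I}}q_ex_e\le\frac{|I|}4 .$$
The constraints range over all jobs $j$, resources $r$, and cells $I$ with $1\le|I|\le P$. A load bound for these cells extends to every interval, by summing over the maximal such cells inside it.

**Lemma 1.** In polynomial time one can compute a probability distribution $x$ on each $\mathcal L_j$ such that $\mathrm{load}(r,I)\le|I|/2$ for all $r$ and $I$, and
$$\sum_\ell u(\ell)x_\ell+\sum_ju_j^-\ \ge\ 2\,\mathrm{OPT},\tag{1}$$
where $u_j^-$ is the least utility in the support of job $j$.

*Proof.* Take an optimal schedule, and a stage of a completed job that starts at $\alpha$ and ends at $\beta$. It receives at least $p-4q\ge4q$ units of work in the $q$-cells inside $[\alpha+q,\beta-q]$. Choose one of these cells as its slot, with probability proportional to the work received there. Then $q$ times the probability of a cell is at most a quarter of that work. Hence the LP value is at least $\mathrm{OPT}$.

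Instances are paths in an acyclic graph whose nodes are pairs (stage, slot). The LP can therefore be solved as a flow problem with side constraints, and its solution decomposed into polynomially many instances. For each job, keep the half of its mass with the highest utilities and double it. The discarded half has utility at most $u_j^-$, which gives (1). ∎

From now on, instances and operations always belong to the support of $x$. Call a random choice of one instance per job *faithful* if every $\ell$ is chosen with probability at least $x_\ell/2$. Job $j$ then has expected utility at least $u_j^-+\sum_{\ell\in\mathcal L_j}\frac{x_\ell}2(u(\ell)-u_j^-)$. By (1), a faithful choice has expected utility at least $\mathrm{OPT}$.

## 3 Knot Clearing Assignment Algorithm

The algorithm $\mathtt{KCAssign}$ makes a faithful choice and marks the parts of the timetables that may move. We first show how to turn such a plan into a schedule, and then construct the plan.

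### 3.1 From Plans to Schedules

For a power of two $z\le\Delta_j$, cut $W_j$ at every multiple of $z$ that is at distance at least $z$ from both ends. The parts are the *$z$-frames* of job $j$. Their lengths lie in $[z,3z)$, and smaller frames refine larger ones. By Definition 1, a slot of length at most $z$ lies in one $z$-frame, and a longer slot is a union of $z$-frames.

**Definition 2 (Plan).** A plan chooses an instance for each job and marks some frames. Each marked $z$-frame must contain a chosen slot of its job of length at most $z$. The *range* $V_e$ of a chosen operation is the largest marked frame of its job containing its slot, or the slot itself if there is none. The *density* of a set of chosen operations is
$$\sup_{r,I}\ \frac1{|I|}\sum_{e\text{ on }r,\ q_e\le|I|}q_e\,\frac{|V_e\cap I|}{|V_e|},$$
where $I$ ranges over all intervals and $e$ over the set. The density of the plan is that of all its operations.

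The operations of a job that share a range form a *piece*. The pieces of a job have disjoint ranges, in route order, and the lengths in a piece sum to at most the length of its range.

Density is subadditive. We also use the following fact, which holds because slots whose $z$-frames contain a given time lie in seven $z$-cells.

> **(F)** If the ranges of a set of operations are $z$-frames, and their total length on each resource in each $z$-cell is at most $\varepsilon z$, then the set has density at most $7\varepsilon$.

The next proof uses the theorem of Guo, Fang and Lu [14]: given vectors of Euclidean norm at most 1, a deterministic polynomial-time algorithm finds signs for which every coordinate of the signed sum has absolute value at most 8272.

**Lemma 2.** A plan of density at most $\rho$, where $\rho\ge1$, can be converted in polynomial time into a speed-$O(\rho)$ schedule that executes every operation within its range.

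*Proof.* **Start times.** Give operation $e$ the *width* $w_e=q_e/16$. For a piece with range $V$, let $Z$ be the power of two in $(|V|/4,|V|/2]$. For each power of two $y$ with $\frac1{16}\le y<Z$, let
$$\beta_y(e)=\Big\lfloor\sum_{e'\prec e,\ w_{e'}\le y}(w_{e'}/y)^{5/4}\Big\rfloor ,$$
where $\prec$ is the order within the piece. Operations of the piece with equal $\beta_y$ form a *$y$-block*. In a block, the terms $(w_e/y)^{5/4}$ with $w_e\le y$ sum to less than 2.

Each $y$-block will receive a bit $\xi_y\in\{0,1\}$. Set
$$t_e=\inf V+\sum_{e'\prec e}w_{e'}+\sum_yy\,\big(\beta_y(e)+\xi_y(e)\big).$$
Since $\beta_y+\xi_y$ never decreases along the piece, the intervals $[t_e,t_e+w_e)$ are disjoint and in order. Since $\sum_{y\ge w}y(w/y)^{5/4}<7w$, they end by $\inf V+8\sum_ew_e+Z\le\sup V$.

We fix the bits in decreasing order of $y$, maintaining a half-open interval $J_e\ni t_e$. Initially $J_e\subseteq V$ has length $Z$ and starts at the value of $t_e$ with all bits zero. Fixing $\xi_y(e)$ replaces $J_e$, then of length $2y$, by its left or right half. Let
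$$f_{r,w}=\sum_{e\text{ on }r,\ w_e=w}\frac{w}{|J_e|}\mathbf 1_{J_e}.$$
We claim that step $y$ can be performed so that every $f_{r,w}$ with $w\le y$ changes pointwise by at most $C\sqrt B\,(w/y)^{1/4}$. Here $C$ is an absolute constant, and $B=O(\rho)$ is chosen so that $B\ge\rho+7C\sqrt B$.

**One step.** Call $e$ *active* if its piece has $Z\ge2y$. Fix $r$ and $w\le y$, and put $\nu=y/w$.

The initial contribution of the active operations to $f_{r,w}(t)$ is at most $\rho$. To see this, apply the density bound to $I=[t-8y,t+8y]$. It overlaps every active range containing $t$ in length at least $4y$, and $w/Z\le q_e/(4|V_e|)$. Earlier steps affected only active operations and added at most $7C\sqrt B$. Hence each point lies in at most $2\nu B$ of the active intervals $J_e$ counted in $f_{r,w}$.

Let $\chi_e$ equal $1$ on the left half of $J_e$, $-1$ on its right half, and $0$ elsewhere. Step $y$ changes $f_{r,w}$ by $\frac1{2\nu}\sum_e\pm\chi_e$, with one sign per block. Sort the jump points of these functions, with multiplicity, and call every $\lceil\nu^{3/4}\rceil$-th one a *checkpoint* of $(r,w)$. Each $J_e$ contains $O(\nu B)$ jump points, and thus $O(B\nu^{1/4})$ checkpoints.

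Give each block a vector with one coordinate for every checkpoint $t$ of every $(r,w)$ with $w\le y$. The entry is $\nu^{-3/4}\chi_e(t)$ if the block has an operation $e$ of width $w$ on $r$, and 0 otherwise. A block uses each resource at most once, so its squared norm is at most $\sum_{e:\,w_e\le y}O(B)(w_e/y)^{5/4}=O(B)$.

By [14], we obtain signs with $|\sum_e\pm\chi_e|=O(\sqrt B\,\nu^{3/4})$ at every checkpoint. At any other point the bound grows by at most $2\lceil\nu^{3/4}\rceil$. This proves the claim.

**The schedule.** Fix a resource $r$ and an interval $I$. Let $y$ be the power of two in $[|I|,2|I|)$, and let $I^+$ be the concentric interval of length $16|I|$. Consider the moment when exactly the bits of scale at least $y$ have been fixed. Every operation whose final interval $[t_e,t_e+w_e)$ lies in $I$ has $w_e\le|I|$ and $J_e\subseteq I^+$. The total width of these operations on $r$ is therefore at most
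$$\int_{I^+}\sum_{w\le|I|}f_{r,w}\ \le\ \big(\rho/4+49C\sqrt B\big)|I^+|=O(\rho|I|).$$
The first term bounds the initial functions by the density, and the second sums the claim over steps and widths.

Each size is less than $256w_e$. So the work that must be done on $r$ inside $I$ is at most $s|I|$, for some $s=O(\rho)$. Under this condition, preemptive earliest-deadline-first at speed $s$ executes every operation within $[t_e,t_e+w_e]$ [19]. ∎

### 3.2 Resampling and Long Windows

We use the Moser–Tardos theorem [20]. Suppose that events $A$ are determined by independent variables, and that numbers $\mu_A\in(0,1)$ satisfy $\Pr[A]\le\mu_A\prod_{A'}(1-\mu_{A'})$, where $A'$ ranges over the other events sharing a variable with $A$. Sample all variables, and repeatedly resample the variables of any event that holds. Then $A$ is resampled at most $\mu_A/(1-\mu_A)$ times in expectation. Our variables are the jobs' instances, drawn from $x$.

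**Lemma 3.** Suppose that some nonempty sets $A$ of instances of distinct jobs are *forbidden*, with repetitions allowed. Let $\mu_A=\prod_{\ell\in A}2x_\ell$. If $\sum_{A\ni\ell}\mu_A\le x_\ell/4$ for every $\ell$, then resampling fully chosen forbidden sets takes at most $|\mathcal N|$ steps in expectation. The choice is faithful whenever the process is stopped.

*Proof.* The sets involving one job have total $\mu$ at most $1/4$. Since $\Pr[A]=2^{-|A|}\mu_A\le(3/4)^{|A|}\mu_A$, the theorem applies and gives the bound on steps. If a job first draws $\ell$ and is later resampled, its first resampled set contains $\ell$. This has probability at most $\sum_{A\ni\ell}\mu_A/(1-\mu_A)\le x_\ell/2$. ∎

To keep the running time polynomial, we treat very long windows separately. Let $z'$ and $z''$ be the least powers of two with $z'\ge P\log n$ and $z''\ge P\log z'$. Jobs with $\Delta_j\ge z'$ form one *long group*, and the other jobs with $\Delta_j\ge z''$ form a second. In each group, $\Delta_j\ge z\ge P\log k$ and every instance has at most $k$ stages, where $(z,k)$ is $(z',n)$ or $(z'',z')$.

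Consider the group's operations of length $q$ on one resource in one $z$-cell, and let $m$ be their total mass. Forbid choosing any $\theta+1$ of them, where $\theta=\lceil12m+\log k+3\rceil$. Lemma 3 applies, because
$$k\cdot2x_\ell\,(2m)^\theta/\theta!\le2kx_\ell2^{-\theta}\le x_\ell/4 .$$
Summing over $q$, the chosen length on a resource in a $z$-cell is at most $12z+2P(\log k+4)=O(z)$. Mark every $z$-frame that contains a chosen slot of its job. By (F), each long group has density $O(1)$.

### 3.3 Knots

It remains to treat the jobs with $\Delta_j<z''$. Let $\lambda$ be a power of two that is at least $4\log P$ and at least a sufficiently large absolute constant. We use the following parameters, for $h\ge0$.

| Symbol | Value | Role |
|---|---|---|
| $\lambda_h$ | $\lambda^{4^h}$ | exponent of level $h$ |
| $L_h$ | $2^{\lambda_h}$ | longest window in class $h$ |
| $z_{h+1}$ | $2^{\lambda_h^2}$ | frame scale of level $h+1$ |
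| $D_h$ | $2^{h+2}-2$ | radius of a test |
| $R_h$ | $L_h^{4(D_h+2)}$ | size of a neighborhood |
| $Y$ | $\lambda^8$ | ratio of frame scales at level 0 |
| $K$ | least positive integer with $7^{K-1}/(K-1)!\le\lambda^{-21}$ | collision threshold |

These satisfy $K=O(\log\lambda/\log\log\lambda)$ and
$$11K^2\le\lambda^3,\qquad3Y^2P\le L_0,\qquad3z_{h+1}\le L_{h+1},\qquad R_h\le z_{h+1}^{1/10}.$$

**Classes.** A job has class 0 if $\Delta_j\le L_0$, and class $h\ge1$ if $z_h<\Delta_j\le L_h$. Operations inherit the class of their job. A job in a gap $(L_h,z_{h+1}]$ has class $h$ when $\lambda$ is replaced by $\lambda^2$. We therefore form two *short groups*: the jobs that have a class for the least admissible $\lambda$, and the rest, for which we use its square. In both groups $K=O(\varphi(P))$. Fix one short group.

**Sparsification.** For each class $h$, we round the numbers $L_h^2x_\ell$ to adjacent integers, following [21]. An instance has at most $L_h$ stages, so its coefficients in the rows $\mathrm{load}(r,I)/|I|$ sum to at most $2L_h$.

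While $v>0$ numbers are fractional, at most $v/2$ jobs contain them. Also, fewer than $v/2$ rows have coefficient sum above $4L_h$ on them. Some nonzero direction preserves these rows and all job totals. Move along it, without decreasing utility, until another number becomes an integer.

Each row increases by at most $4L_h/L_h^2$ in total, and the support does not grow. We may thus assume (1) together with
$$\mathrm{load}(r,I)\le|I|\ \text{ within the group},\qquad x_\ell\ge L_h^{-2}\ \text{ in class }h.\tag{2}$$

**Bins.** For each resource, length $q$ and $\lambda q$-cell, list the corresponding operations in time order. As in [22], cut the list into consecutive *bins* of mass in $[1,2)$, the last possibly lighter.

Let $z(q)$ be the least power of $Y$ that is at least $Yq$. An operation $e$ of job $j$ is *rigid* if $\Delta_j<z(q_e)$. Rigid operations occur only in class 0. Each has $q_e>\Delta_j/Y^2$, so an instance has fewer than $Y^2$ of them.

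A *configuration* $\sigma$ is a set of operations that uses at most one instance of each job. Let $\sigma_{>h}$ be its part in classes above $h$.

In the next definition, a level-0 knot is an overfull bin. A *test* checks that few knots disturb a given cell. A knot of the next level is an arrangement of longer jobs that would make a test too likely to fail when the shorter jobs are drawn.

**Definition 3 (Knots and Tests).** These are defined recursively in the level $h$.

1. A *level-0 knot* is a configuration of $K$ non-rigid operations in one bin. If their length is $q$, its *scale* is $z(q)$. Knots of level $h\ge1$ have scale $z_h$.

2. A *level-0 test* $c$ consists of a resource $r$, a level-0 scale $z$, a $z$-cell $I$ and a length $q\le z/Y$. Its *anchors* are the operations of length $q$ on $r$ in $I$. With $m_c$ their total mass, put $\theta_c=\lceil m_c/\lambda^4\rceil+\lambda^3$.

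3. For $h\ge1$, a *level-$h$ test* $c$ consists of a resource $r$ and a $z$-cell $I$, where $z=z_h$. Its anchors are the operations of class at least $h$ on $r$ in $I$. Put $\theta_c=2\lambda_h^3$.

4. An *anchored knot* of $c$ is a knot of the same level and scale as $c$, together with an anchor that shares its instance and $z$-frame with an operation of the knot. An *obstruction* of $c$ is a union of $\theta_c$ anchored knots, no two of which involve a common job.

5. Let $c$ have level $h$, and let $\sigma$ be a configuration of classes above $h$. For $h\ge1$, let $g_c(\sigma)$ be the probability that $\sigma$, together with independent draws for the class-$h$ jobs, contains an obstruction of $c$. For $h=0$, let
$$g_c(\sigma)=\sum_{O:\ O_{>0}\subseteq\sigma}\ \ \prod_{\text{class-0 instances }\ell\text{ in }O}2x_\ell ,$$
where $O$ ranges over the obstructions of $c$.

6. A *level-$(h+1)$ knot* is a configuration of classes above $h$ of one of two kinds. It is either an *$h$-pile*, meaning $L_h^2$ operations on one resource in one $L_h$-cell, or it contains no $h$-pile and is inclusion-minimal with $g_c>1/z_{h+1}$ for some level-$h$ test $c$.

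Each $g_c$ is monotone under inclusion. An operation is an anchor of at most $\lambda$ tests of each level.

Let $G_h(\sigma)$ be the graph whose vertices are $\sigma_{>h}$ and *all* operations of classes at most $h$. Two vertices are adjacent if they share an instance or a resource and their slots are at distance at most $L_h$. The anchors of a level-$h$ test that lie in this graph form a clique.

A vertex has at most $2L_h+2$ neighbors in its own instance. Its other neighbors lie on its resource in five $L_h$-cells. By (2), each such cell has mass at most $L_h$ and contains at most $L_h^3$ operations of classes at most $h$. Hence
$$\text{if $\sigma$ contains no $h$-pile, all degrees in $G_h(\sigma)$ are at most }11L_h^3<L_h^4.\tag{3}$$

Let $\omega$ be the configuration obtained by drawing all jobs of the group independently from $x$.

**Lemma 4.** For every $h\ge0$ and every level-$h$ test $c$:

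(a) Each operation of an obstruction $O$ of $c$ is within distance $D_h$ of an anchor of $c$ in $G_h(O)$.

(b) Conditioned on the draws of any at most $D_h+1$ jobs of classes above $h$, the expectation of $g_c(\omega_{>h})$ is at most $2^{-\lambda_h^3}$.

(c) A level-$(h+1)$ knot $\kappa$ is nonempty, and any two of its operations are within distance $2D_h+1$ in $G_h(\kappa)$. It has at most $R_h$ operations and spans time at most $z_{h+1}$.

(d) For any operation $e$ of class above $h$, conditioned on $e\in\omega$, the probability that $e$ lies in a level-$(h+1)$ knot contained in $\omega$ is at most $z_{h+1}^{-3}$.

*Proof.* We use induction on $h$.

**Base case of (a) and (b).** An operation of an obstruction reaches an anchor by at most one step within its bin and one step within an instance. This gives (a), since $D_0=2$.

For (b), give weight 1 to the at most three conditioned instances, and weight $2x_\ell$ to all others. The anchors then have total weight at most $2m_c+3$, and each bin has weight at most 7. A $z$-frame of an instance contains at most $3Y^2$ operations with $z(q_e)=z$. Summing the product of instance weights over all anchored knots therefore gives at most
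$$S=(2m_c+3)\cdot3Y^2\cdot\frac{7^{K-1}}{(K-1)!}\le\frac{3(2m_c+3)}{\lambda^5}\le\frac{\theta_c}6 .$$
The anchored knots of an obstruction involve disjoint sets of jobs. So the expectation is at most $S^{\theta_c}/\theta_c!\le2^{-\theta_c}\le2^{-\lambda^3}$.

**From (a) and (b) to (c).** The statement is clear for piles. Let $\kappa$ be minimal for the test $c$. It is nonempty, because (b) gives $g_c(\emptyset)<1/z_{h+1}$. By minimality, each operation of $\kappa$ lies in an obstruction $O$ with $O_{>h}\subseteq\kappa$. By (a), it is within distance $D_h$ of the clique of anchors in $G_h(\kappa)$. This gives the distance bound, and (3) gives the size bound. The time span is at most $(2D_h+2)(L_h+P)\le z_{h+1}$.

**From (a) and (b) to (d).** Write $L=L_h$. The conditional probability that $e$ lies in a pile is at most $L^{L^2-1}/(L^2-1)!\le2^{-L}$.

Suppose that $e$ lies in a knot of the second kind, for a test $c$. Then $g_c(\omega_{>h})>1/z_{h+1}$, and $G_h(\omega)$ has a path of length at most $D_h$ from $e$ to an anchor of $c$.

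We bound the expected number of paths from $e$ one step at a time. There are at most $2L+2+5L^3$ extensions within the instance or to classes at most $h$. At most $D_h$ extensions return to a higher-class instance already on the path. Extensions to a new higher-class job have total probability at most $5L$. Thus the expected number of paths of length at most $D_h$ is at most $L^{4D_h}$.

A path fixes the draws of at most $D_h+1$ jobs, and its endpoint is an anchor of at most $\lambda$ tests. By (b) and Markov's inequality, the probability in (d) is at most
$$2^{-L}+\lambda L^{4D_h}\,z_{h+1}\,2^{-\lambda_h^3}\le2^{-3\lambda_h^2}=z_{h+1}^{-3}.$$

**Inductive step for (a) and (b).** Let $c$ have level $h+1$, and put $z=z_{h+1}$. For a knot $\kappa$ in an obstruction $O$, the graph $G_h(\kappa)$ is a subgraph of $G_{h+1}(O)$. The knot's anchor is within one step of it. So (c) gives (a), with $D_{h+1}=2D_h+2$.

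The anchors have total mass at most $z$, and a frame of an instance has at most $3z$ operations. By (d), $\omega$ contains an anchored knot of $c$ with probability at most $3z^2\cdot z^{-3}\le1/2$. An obstruction contains at least $\theta_c-D_{h+1}-1\ge\lambda_{h+1}^3$ anchored knots that avoid the conditioned jobs. Reimer's inequality [23] implies that, in a finite product space, an event of probability at most $1/2$ is certified on $t$ disjoint sets of coordinates with probability at most $2^{-t}$. This proves (b). ∎

### 3.4 The Algorithm and Its Analysis

**Algorithm 1: $\mathtt{KCAssign}$**

1. Compute $x$ by Lemma 1, and plan the two long groups as in Section 3.2.
2. For each short group, sparsify $x$ and set $\sigma=\emptyset$. For every $h$ from the highest nonempty class down to 0:
   - **Draw.** Choose the class-$h$ instances by resampling, and add their operations to $\sigma$, so that $\sigma$ contains no level-$h$ obstruction. If $h=0$, also ensure that every bin has fewer than $K$ chosen rigid operations.
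   - **Clear.** While $\sigma$ contains a level-$h$ knot, take one of the largest scale $z$. For each of its operations, mark the $z$-frame containing it, and delete from $\sigma$ all operations of that job in that frame whose length is at most $z/Y$.
3. Convert the combined plan into a schedule by Lemma 2.

Deleted operations remain in the plan. The set $\sigma$ only records the operations that can still form knots.

**Lemma 5.** Every Draw step can be carried out with at most $|\mathcal N|$ expected resamplings. It is faithful conditioned on the earlier steps.

*Proof.* Before class $h$ is drawn, $\sigma$ contains no level-$(h+1)$ knot. It therefore has no $h$-pile, and every level-$h$ test satisfies $g_c(\sigma)\le\tau$, where $\tau=1/z_{h+1}\le R_h^{-10}$.

Say that a class-$h$ job *affects* $c$ if it appears in an obstruction $O$ of $c$ with $O_{>h}\subseteq\sigma$. By (2), a class-$h$ job has at most $L_h^3$ operations. By Lemma 4(a) and (3), each test is affected by at most $R_h$ jobs, and each job affects at most $\lambda L_h^{4D_h+3}\le R_h$ tests.

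For $h\ge1$, take one event per test, namely that an obstruction appears, and set $\mu=2\tau$. The event has probability at most $\tau\le2\tau(1-2\tau)^{R_h^2}$, so the Moser–Tardos theorem applies. Each job is resampled at most $4\tau R_h\le L_h^{-2}/2$ times in expectation. By (2), the choice is faithful.

For $h=0$, forbid the set of class-0 instances of each obstruction $O$ with $O_{>0}\subseteq\sigma$. This set is nonempty because $g_c(\sigma)<1$. Also forbid choosing $K$ rigid operations in one bin. For every instance $\ell$,
$$\sum_{A\ni\ell}\mu_A\le R_0\tau+Y^2\cdot2x_\ell\,\frac{4^{K-1}}{(K-1)!}\le\frac{x_\ell}4 .$$
Lemma 3 completes the proof. ∎

**Lemma 6.** The plan of a short group has density $O(K)$.

*Proof.* **Deleted operations.** Fix a level-$h$ test $c$ with scale $z$ and cell $I$. Let $R$ bound the size of a level-$h$ knot, so that $R=K$ for $h=0$ and $R=R_{h-1}$ otherwise.

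Consider the knots of scale $z$ whose clearing deletes an anchor of $c$. Each deletes at most $R$ anchors, since an instance uses a resource at most once. Each spans time at most $z$, so it lies within distance $4z$ of $I$. A job has at most 11 $z$-frames meeting that region, and a marked frame takes part in no further knot of scale $z$. Hence each of these knots shares a job with at most $11R$ of them, itself included.

If there were $11R\theta_c$ such knots, a greedy selection would give an obstruction contained in $\sigma$ before clearing. Therefore
$$\text{fewer than }11R^2\theta_c\text{ anchors of }c\text{ are deleted at scale }z.\tag{4}$$

Scales are processed in decreasing order, so an operation deleted at scale $z$ has a $z$-frame as its range. For $h\ge1$, the deleted length on a resource in a $z_h$-cell is at most $22PR_{h-1}^2\lambda_h^3\le\sqrt{z_h}$. For each of the at most $\lambda$ scales $z$ of level 0, summing over the tests of one resource and cell bounds it by
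$$\sum_{q\le z/Y}q\,\lambda^3\Big(\frac{m_c}{\lambda^4}+2\lambda^3\Big)\le\frac z\lambda+\frac{4\lambda^6z}Y\le\frac{2z}\lambda .$$
By (F), all deleted operations together have density at most $14+7\sum_{h\ge1}z_h^{-1/2}=O(1)$.

**Remaining operations.** Each bin retains fewer than $2K$ operations in $\sigma$. Fix $r$ and an interval $I$, and let $m_q$ be the mass of the operations of length $q$ on $r$ inside $I$. These operations meet at most $m_q+|I|/(\lambda q)+4$ bins. There are at most $\lambda$ different lengths, so the remaining length on $r$ inside $I$ is at most
$$2K\sum_{q\le\min(|I|,P)}\big(qm_q+|I|/\lambda+4q\big)\le20K|I|.\tag{5}$$

Now consider the density sum for $(r,I)$. Operations whose ranges meet $I$ and have length at most $3|I|$ lie in an interval of length $7|I|$. They contribute $O(K)$ by (5).

Any other contributing operation has a $z$-frame as its range, where $z$ is a power of $Y$ and $|I|<z<Yq_e\le Y|I|$. The middle inequality holds because the operation was not deleted. At most one power of $Y$ lies in this interval, so (5) and (F) bound this contribution by $O(K)$ as well. ∎

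**Theorem 1.** For the offline problem of Section 2.1, with distinct resources along each route and stage sizes in $[1,P]$, $\mathtt{KCAssign}$ returns a speed-$O(\varphi(P))$ schedule whose expected utility is at least $\mathrm{OPT}$. Its expected running time is polynomial in the input length and $T$. Moreover:

(i) If all jobs can meet their deadlines at speed 1, then the algorithm, run with unit utilities, meets every deadline.

(ii) If all stages have unit size, then the speed is an absolute constant and no stage is preempted.

*Proof.* By Section 3.2 and Lemma 5, the choice is faithful, so its expected utility is at least $\mathrm{OPT}$. By Section 3.2 and Lemma 6, the four groups have total density $O(\varphi(P))$. Lemma 2 executes every chosen instance within its job's window. The running time is bounded below.

In case (i), the LP value is $|\mathcal N|$, so the support contains no empty instance. In case (ii), take $P=2^{16}$. All intervals $[t_e,t_e+w_e)$ then have the same length, so earliest-deadline-first never needs to preempt. ∎

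*Time Complexity.* It remains to show that violated events and knots can be found efficiently. This is immediate for the long groups, for rigid operations and for level-0 knots.

Level-0 obstructions need not be searched for, because Lemma 6 uses their absence only through (4). Run the Clear step tentatively. If (4) fails, its proof produces an obstruction, so undo the clearing and resample that obstruction. Lemma 3 allows us to stop as soon as (4) and the bound on rigid operations hold.

Windows in the short groups have length $O(P\log(P\log n))$. If $P\ge\log\log n$, this is at most $L_0$, and only level 0 occurs. Otherwise every level that occurs has $\lambda_h=O((\log\log\log n)^2)$, and hence $R_h=(\log n)^{o(1)}$. Clear piles first, finding them by counting. By Lemma 4(a) and (3), each $g_c$ then depends on at most $R_h$ operations. Enumerating their subsets, families of subsets and draws, recursively over the levels, evaluates $g_c$ and finds knots and obstructions. This takes $2^{(\log n)^{o(1)}}$ time per test, so the total expected time is polynomial in $n$.

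## 4 Hardness of a Smaller Speedup

This section shows that the speedup in Theorem 1 is tight. Below it, even a small fraction of the optimal utility is hard to obtain.

**Theorem 2.** There is an absolute constant $c_0>0$ such that, for every sufficiently large fixed $P$, some integer $s\ge c_0\varphi(P)$ has the following property. For inputs with route choice, stage sizes in $[1,P]$ and a horizon depending only on $P$, it is NP-hard to distinguish between these cases:

- all jobs can meet their deadlines at speed 1;
- every speed-$s$ schedule earns at most a $1/s$ fraction of the total utility of the jobs.

*Proof.* Fix $s\ge2$ and put $\eta=1/(16s^2)$. A Label Cover instance is a simple bipartite graph on $(U,U')$, regular on $U$, with a map $\pi_{vv'}$ from the labels of $v$ to those of $v'$ for each edge. A labeling satisfies an edge if this map sends the label of $v$ to that of $v'$. With degrees and label sets of size $\eta^{-O(1)}$, it is NP-hard to decide whether all edges can be satisfied or at most an $\eta$ fraction can [24, 25].

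**Gadgets.** A *gadget* consists of a vertex $v'\in U'$ and $8s+1$ pairs $(v,\beta)$, with distinct neighbors $v$ of $v'$ and distinct labels $\beta$ of $v'$. A labeled vertex $(v,\alpha)$ *uses* the gadget if $(v,\pi_{vv'}(\alpha))$ is one of its pairs.

Each $(v,\alpha)$ uses $s^{O(s)}$ gadgets, and each gadget has $s^{O(1)}$ users. Greedily color the gadgets with colors $0,\dots,k-1$, where $k=s^{O(s)}$ depends only on $s$, so that no $(v,\alpha)$ uses two gadgets of one color. Put $H=8s^2k$.

**Resources and jobs.** For each $v\in U$, create *line resources* $(v,i)$ for $0\le i<k3^{H-1}$. The *local time* of $(v,i)$ at time $t$ is $t-2i$.

Form a binary tree of intervals. Its root $[0,2\cdot3^H]$ has height $H$. A node of height $h\ge1$ is an interval $[a,a+6b]$ with $b=3^{h-1}$, and its children are its left and right thirds.

For each such node, make one *copy* of the Label Cover instance for every multiple $i_0$ of $kb$ in $[0,k3^{H-1})$ and every offset $o\in\{0,\dots,b-1\}$. The copy has a private resource for each gadget, and one job of utility $2^h$ for each $v\in U$. This job is released at time $2i_0+a+2b+o$, and its window has length $2kb$.

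The job has one route for each label $\alpha$ of $v$, made of rounds $m=0,\dots,k-1$. Round $m$ consists of:

- a stage of size $b$ on the gadget of color $m$ used by $(v,\alpha)$, if there is one;
- then $b$ unit stages on $(v,i_0+mb),\dots,(v,i_0+mb+b-1)$.

Each internal node has $J=|U|3^{H-1}$ jobs, and there are $kJ$ line resources. The total utility is $HJ2^H$.

**Satisfiable case.** Choose routes according to a satisfying labeling. Each gadget resource is then used by at most one job. Give each round $2b$ time units: the first $b$ for its gadget stage, and the last $b$ for its unit stages.

All unit stages of a node then run in local time $[a+2b,a+4b]$, and these middle thirds are disjoint for distinct nodes. Jobs of the same node that share a line resource have different offsets, so they do not collide. All deadlines are met at speed 1.

**Unsatisfiable case.** Take a speed-$s$ schedule and a job that meets its deadline. Let $\psi_i$ be the local time at which its stage on $(v,i)$ starts. Set $\psi_{i_0+kb}=a+2b+o$, which corresponds to its deadline. Then $\psi_{i_0}\ge a+2b$, and the stage on $(v,i)$ runs within local time $[\psi_i,\psi_{i+1}+2]$. Call the job *punctual* if every $\psi_i$ lies in $[a,a+6b]$, and *displaced* otherwise.

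A punctual job runs its round-$m$ gadget stage within $[2i+a-2,\,2i+a+6b]$, where $i=i_0+mb$. This interval is common to the whole copy and has length at most $8b$. So at most $8s$ punctual jobs use any gadget resource.

It follows that the labels chosen by the punctual jobs of a copy project to at most $8s$ labels at each $v'$. Giving $v'$ the most frequent one satisfies at least a $1/(8s)$ fraction of the edges at these jobs' vertices. By regularity, at most an $8s\eta=1/(2s)$ fraction of the jobs in each copy are punctual.

For a displaced job, some $\psi_i$ is below $a$ or above $a+6b$. In the first case, the sequence $(\psi_i)$ descends across the whole left child. In the second, it later descends across the whole right child. For each point $t$ of that child there is thus an index $i$ with $\psi_i\ge t>\psi_{i+1}$. The job executes an entire unit stage within local time $[t,t+2]$. For any fixed $t$, the line resources can execute at most $2s\cdot kJ$ such stages.

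Let $t$ be the left endpoint of a uniformly random leaf. It lies in a given child of a height-$h$ node with probability $2^{h-1-H}$. Hence
$$\sum_{\text{displaced jobs}}2^{h-1-H}\le2skJ .$$
Displaced jobs therefore earn at most a $4sk/H=1/(2s)$ fraction of the total utility. Together with the punctual jobs, the schedule earns at most a $1/s$ fraction.

**Parameters.** For fixed $s$, the reduction takes polynomial time and has a constant horizon. All sizes are at most $3^H$, and $\log\log3^H=O(s\log s)$. For every large $P$, we can thus choose $s=\Omega(\varphi(P))$ with $3^H\le P$. ∎

## 5 Conclusion

This paper determined, up to a constant factor, the speedup needed for offline offloading of preemptible multi-stage jobs with arbitrary release times and hard deadlines, when no route repeats a resource. $\mathtt{KCAssign}$ matches the optimal utility in expectation with speedup $O(\log\log P/\log\log\log P)$, and an asymptotically smaller speedup is NP-hard to achieve. The required speedup thus depends on the spread of the stage sizes and not on the length of the routes. The constants in the analysis are large, and no practical performance is claimed. Online arrivals, soft deadlines, routes that revisit resources, and processing rates that are not proportional to the allocation remain for future work.
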